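\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}

\title{The Exact Phase Transition of $\ell_1/\ell_p^q$ Minimization\\ for Signals of Small Effective Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the phase transition of the fractional $\ell_1/\ell_p^q$ model under Gaussian measurements at proportional undersampling. The result covers all $1<p\le2$, all $0<q\le1$, and every signal $x\in\R^n$ whose effective sparsity $(\|x\|_1/\|x\|_p)^{p/(p-1)}$ is $o(n)$. The number of nonzeros may be proportional to $n$. The threshold is an explicit supremum over amplitude scales. Above it, $x$ is the unique global minimizer, recovery is stable, and $x$ is found by $O(\log n\cdot\log 2\Theta)$ linear programs, where $\Theta$ is its dynamic range. Below it, $x$ is not a global minimizer.

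For log-uniform amplitudes of range $R$, in the limit $n\to\infty$ followed by $R\to\infty$, this settles the choice of parameters. Every fixed $(p,q)$ with $p\le 2$, including $\ell_1/\ell_2$, gives exactly the Donoho--Tanner curve of basis pursuit. The scaling $p=1+c/\ln R$ gives explicit, strictly better curves, which the majorization--minimization algorithm of Zhao, Hu and Wang reaches. The infimum over all parameters is also explicit. As the fraction of nonzeros tends to zero, it is one third of the basis pursuit threshold.
\end{abstract}

\section{Introduction}

Let $x\in\R^n$ be a sparse signal, observed through $b=Ax$ with $A\in\R^{m\times n}$ and $m<n$. Basis pursuit (BP) estimates $x$ by minimizing $\|z\|_1$ subject to $Az=b$. For Gaussian $A$ its performance is known exactly. Put
\begin{equation}\label{eq:Psi}
\Psi(a,E)=\inf_{\lambda\ge0}\bigl\{a+\lambda^2E+(1-a)\varphi(\lambda)\bigr\},\qquad
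\varphi(\lambda)=\E(|g|-\lambda)_+^2,\quad g\sim\mathcal N(0,1).
\end{equation}
If $x$ has $\rho n$ nonzeros, BP passes from failure to success when $m/n$ crosses the Donoho--Tanner curve $\Psi(\rho,\rho)$ \cite{DT,Stojnic,ALMT}.

Two families of nonconvex models based on a pair of norms often do better in experiments.
\begin{enumerate}
\item[(a)] Subtractive models minimize $\|z\|_1-\alpha\|z\|_p$ \cite{Huo}.
\item[(b)] Ratio models minimize $\|z\|_1/\|z\|_p$ \cite{Rahimi,ZhouYu,Xie}.
\end{enumerate}
Zhao, Hu and Wang \cite{ZHW} linked the stationary points of these families through the model
\begin{equation}\label{prob:F}
\operatorname{minimize}\quad F(z)=\frac{\|z\|_1}{\|z\|_p^q}\qquad\operatorname{subject\ to}\quad Az=b,
\end{equation}
with $p>1$ and $0<q\le1$. They proved a sufficient recovery condition under the restricted isometry property (RIP) and proposed a majorization--minimization (MM) algorithm. In most of their synthetic tests, $(p,q)=(1.5,0.8)$ performed best.

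Previous recovery guarantees for ratio models are sufficient conditions \cite{Rahimi,XNTW,Xie,YuHuang,ZHW}. They do not show how many measurements \eqref{prob:F} saves over BP, or which $(p,q)$ saves the most. Amplitudes are expected to matter. Wang, Yan, Rahimi and Lou \cite{WYRL} observed that $\ell_1/\ell_2$ works well at high dynamic range and asked for a theory of this effect, and Xu et al.\ \cite{XNTW} gave a local optimality condition in that direction. For other nonconvex penalties there are thresholds as $m/n\to1$ \cite{WXT}, rigorous bounds \cite{StojnicLq} and replica predictions \cite{SakataObuchi}. Khajehnejad et al.\ \cite{KXAH} proved that two-step reweighting strictly improves on BP for a class of continuous amplitude laws, without locating the new threshold.

We find the threshold of \eqref{prob:F} for signals whose effective sparsity
$N(x)=(\|x\|_1/\|x\|_p)^{p/(p-1)}$ is small compared with $n$. This class includes signals with $\rho n$ nonzeros whose amplitudes are spread evenly over many orders of magnitude. With $\tau=\|x\|_1/N(x)$, the threshold for $m/n$ is
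\begin{equation}\label{eq:threshold}
\delta^*(x)=\sup_{0\le t\le\tau/2}\Psi\Biggl(\frac{\#\{i:|x_i|>t\}}{n},\ \frac1n\sum_{|x_i|>t}\Bigl(\frac{\tau^{p-1}-q|x_i|^{p-1}}{\tau^{p-1}-q\,t^{p-1}}\Bigr)^2\Biggr).
\end{equation}
The term $t=0$ expresses stationarity of $x$. The other terms account for competitors that differ from $x$ by about $t$ in each coordinate, and they can be much larger.

Our main contributions are as follows. In the first two, $1<p\le2$ and $0<q\le1$ are arbitrary.
\begin{enumerate}
\item Exact phase transition. For Gaussian $A$, global minimization of \eqref{prob:F} has threshold $\delta^*(x)$, up to an error that tends to zero with $N(x)/n$, uniformly in $(p,q)$ (Theorem~\ref{thm:main}). The matching subtractive model has the same threshold. Without noise, the result extends to Bernoulli matrices.
\item No computational gap. For the same signals, a sequence of linear programs finds $x$ above the threshold (Theorem~\ref{thm:cont}). So does the unmodified algorithm of \cite{ZHW}, provided each octave contains only a small fraction of the amplitudes and $(p,q)$ is not too close to $(1,1)$ (Theorem~\ref{thm:mm}).
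\item Optimal parameters. For log-uniform amplitudes of range $R\to\infty$, fixed parameters gain nothing over BP. Taking $p=1+c/\ln R$ does gain, and the infimum of the threshold over all parameters is $\Psi(\rho,\rho/3)$ (Corollary~\ref{cor:log}). If the columns of $A$ may be rescaled, the MM algorithm recovers i.i.d.\ signals of finite variance at any sampling ratio above $\rho$ (Corollary~\ref{cor:limit}).
\end{enumerate}
The constants are not optimized, and the proofs require $N(x)/n$ to be very small. Since the accuracy in $m/n$ is additive, the results are informative when $\|x\|_0$ is proportional to $n$.

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:criterion} reduces global optimality to a family of convex null space conditions, and Section~\ref{sec:phase} evaluates them for random matrices. Section~\ref{sec:alg} treats the algorithms, Section~\ref{sec:explicit} computes the thresholds, and Section~\ref{sec:conclusion} concludes.

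\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $h_S$ for the vector that equals $h$ on $S$ and is zero elsewhere. Unless stated otherwise, $1<p\le2$ and $0<q\le1$. We put
\[
r=p-1,\qquad L(s)=\frac{s^r-1}{r},\qquad\text{so that}\quad \ln s\le L(s)\le s-1\quad(s>0).
\]
A \emph{Gaussian matrix} has independent $\mathcal N(0,1/n)$ entries and is independent of the signal.

\subsection{Effective Sparsity}

For $z\ne0$ let
\[
N(z)=\Bigl(\frac{\|z\|_1}{\|z\|_p}\Bigr)^{p/r},\qquad
\tau(z)=\frac{\|z\|_1}{N(z)}=\Bigl(\sum_i\frac{|z_i|}{\|z\|_1}|z_i|^r\Bigr)^{1/r}.
\]
The quantity $N(z)\in[1,\|z\|_0]$ is the sparsity measure of \cite{Lopes,ZhouYu}, and $\tau(z)$ is a weighted power mean of the amplitudes.

\begin{definition}
A vector $x\ne0$ is \emph{$\gamma$-concentrated} if $N(x)\le\gamma n$. It is \emph{$\gamma$-graded} if every interval $(t,2t]$ with $t>0$ contains at most $\gamma n$ of the numbers $|x_i|$.
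\end{definition}

\begin{lemma}\label{lem:graded}
Let $x$ be $\gamma$-graded. Then, for $0<s\le t$,
\[
\#\{i:s<|x_i|\le t\}\le\gamma n\bigl(1+\log_2(t/s)\bigr),\qquad \sum_{|x_i|\le t}|x_i|\le2\gamma nt .
\]
Moreover, $x$ is $\e^3\gamma$-concentrated for every $p$.
\end{lemma}

\begin{proof}
Splitting $(0,t]$ into the intervals $(2^{-j-1}t,2^{-j}t]$ gives both inequalities. It also gives
\[
\sum_{0<|x_i|\le t}|x_i|\ln\frac t{|x_i|}\le\gamma nt\sum_{j\ge0}2^{-j}(j+1)\ln2\le3\gamma nt.
\]
Take $t=\|x\|_1/(\gamma n)$. By Jensen's inequality,
$\ln(t/\tau(x))\le\|x\|_1^{-1}\sum_{x_i\ne0}|x_i|\ln(t/|x_i|)\le3$.
Hence $N(x)=\gamma nt/\tau(x)\le\e^3\gamma n$.
\end{proof}

\subsection{Random Null Spaces}

On $[0,1]\times[0,\infty)$, the function $\Psi$ is nondecreasing in both arguments, is at most $1$, and satisfies $\Psi(a,0)=a$. Restricting \eqref{eq:Psi} to $\lambda\le\Lambda$ raises the infimum by at most $\varphi(\Lambda)$. In particular, $\Psi$ is uniformly continuous.

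For a compact set $T$ of unit vectors and $g\sim\mathcal N(0,I_n)$, the statistical dimension is
$\sd(T)=\E(\max_{h\in T}\langle g,h\rangle)_+^2$.
If $T$ consists of the unit vectors of a closed convex cone $K$, then $\sd(T)=\E\dist(g,K^\circ)^2$, where $K^\circ$ is the polar cone. In this case we also write $\sd(K)$. We use three known results.
\begin{itemize}
\item[(F1)] \cite{Gordon}; see also \cite{CRPW}. For Gaussian $A$ and $u>0$, with probability at least $1-\e^{-u^2/2}$,
\[
\sqrt n\,\min_{h\in T}\|Ah\|\ge\sqrt{m-1}-\sqrt{\sd(T)}-u.
\]
\item[(F2)] \cite[Theorem I]{ALMT}. For Gaussian $A$ and $u>0$, if $m\le\sd(K)-u\sqrt n$, then $K\cap\ker A\ne\{0\}$ with probability at least $1-4\e^{-u^2/8}$.
\item[(F3)] \cite[Theorem I]{OT}. Let $A$ have independent symmetric entries with variance one and uniformly bounded moments of a fixed order greater than $4$. Fix $\eta\in(0,1)$, and suppose that $\sd(T)/n$ stays bounded away from zero. If $m\ge(1+\eta)\sd(T)$, then $\ker A$ misses $T$ with probability tending to one. If $T$ comes from a closed convex cone and $m\le(1-\eta)\sd(T)$, then $\ker A$ meets $T$ with probability tending to one.
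\end{itemize}

\section{A Multiscale Criterion for Global Optimality}\label{sec:criterion}

\subsection{Problem Formulations}

Fix $x\ne0$, and put $\tau=\tau(x)$ and $w(t)=1-q(t/\tau)^r$. Besides $F$, we consider
\[
G(z)=\|z\|_1-q\frac{\|x\|_1}{\|x\|_p}\|z\|_p,\qquad
P(z)=\|z\|_1-\frac{q}{p\tau^r}\|z\|_p^p=\sum_i\int_0^{|z_i|}w(s)\,ds .
\]
The function $G$ is the subtractive objective that \cite[Theorem 3.1]{ZHW} associates with $F$ at $x$. For $z\ne 0$,
\begin{equation}\label{eq:nest}
F(z)\le F(x)\ \Longrightarrow\ G(z)\le G(x)\ \Longrightarrow\ P(z)\le P(x).
\end{equation}
Indeed, with $y=\|z\|_p/\|x\|_p$, these conditions bound $\|z\|_1/\|x\|_1$ by the three numbers
\[
y^q\le1+q(y-1)\le1+\tfrac qp(y^p-1),
\]
respectively. The implications also hold with strict inequalities, and the second holds for $z=0$.

For $0\le t\le\tau/2$ define
\[
S_t=\{i:|x_i|>t\},\qquad
v^t_i=\sgn(x_i)\frac{w(|x_i|)}{w(t)}\,\mathbf 1_{\{i\in S_t\}},\qquad
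D_t(h)=\langle v^t,h\rangle+\|h_{S_t^c}\|_1 .
\]
Thus $\delta^*(x)=\sup_t\Psi(|S_t|/n,\|v^t\|^2/n)$. For $\sigma\in(0,1)$ let
\[
\cG_\sigma=\bigl\{h:\ \|h\|_1\ge\sigma\sqrt n\|h\|\ \text{ and }\ D_t(h)\ge\sigma\sqrt n\|h\|\text{ for all }0\le t\le\tau/2\bigr\}.
\]

\subsection{The Criterion}

The next theorem is deterministic and involves no matrix. Up to the margin $\sigma$, it says that the convex functions $D_t$ decide whether $x$ is optimal along a whole ray, provided the direction of the ray is well spread.

\begin{theorem}[Multiscale Criterion]\label{thm:criterion}
For every $\sigma\in(0,1)$ there is $\gamma>0$ such that the following holds for all $n$, $1<p\le2$, $0<q\le1$, all $\gamma$-concentrated $x$, and all $h\ne0$.
\begin{enumerate}
\item[(i)] If $h\in\cG_\sigma$, then $x+h\ne0$, $G(x+h)>G(x)$ and $F(x+h)>F(x)$.
\item[(ii)] If $D_t(h)\le-\sigma\sqrt n\|h\|$ for some $t\in[0,\tau/2]$, then $F(x+sh)<F(x)$ and $G(x+sh)<G(x)$ for some $s>0$.
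\end{enumerate}
\end{theorem}

The statement is invariant under rescaling of $x$. In the rest of this section we therefore take $\tau=1$. Then $\|x\|_p^p=\|x\|_1=N(x)\le\gamma n$.

\begin{lemma}\label{lem:weights}
Let $x$ be $\gamma$-concentrated with $\tau=1$. Then:
\begin{enumerate}
\item[(a)] $w(t)\ge\max\{1-q,\ r/2,\ rt^r\ln(1/t)\}$ for $0<t\le1/2$;
\item[(b)] $\sum_iL(|x_i|)_+^2\le\sum_i|x_i|L(|x_i|)_+\le\sqrt\gamma\,n$;
\item[(c)] $\|v^t\|^2\le|S_t|+4\sqrt\gamma\,n$ for $0\le t\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clearly $w(t)\ge1-q$. Also $w(t)\ge1-t^r=-rL(t)=rt^rL(1/t)$. Now use the two bounds on $L$.

(b) The first inequality follows from $L(s)\le s$. Since $\sum_i|x_i|L(|x_i|)=0$, the positive and negative parts of this sum are equal. Hence
\[
\sum_i|x_i|L(|x_i|)_+\le\sum_{0<|x_i|<1}|x_i|\ln\frac1{|x_i|}\le\sum_i\sqrt{|x_i|}\le\sqrt{n\|x\|_1}\le\sqrt\gamma\,n.
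\]

(c) For $i\in S_t$, either $0\le w(|x_i|)\le w(t)$ or $0<-w(|x_i|)\le rL(|x_i|)_+$. Apply $w(t)\ge r/2$ and (b).
\end{proof}

The key point is that $w$ varies slowly at scales far below $\tau$, uniformly in $p$ and $q$. At each such scale, $P$ is close to a convex function.

\begin{lemma}\label{lem:expand}
Let $\tau=1$, $0<t\le1/2$ and $h\in\R^n$. Put $\mathcal E=\bigl(nt+\|h\|^2/(2t)\bigr)/\ln(1/t)$. Then
\[
-2nt-\mathcal E\ \le\ \frac{P(x+h)-P(x)}{w(t)}-D_t(h)\ \le\ \frac{\|h\|^2}{2t}+\mathcal E .
\]
\end{lemma}

\begin{proof}
Let $\chi=qrt^r/w(t)$, which is at most $1/\ln(1/t)$ by Lemma~\ref{lem:weights}(a). Since $w(st)=w(t)(1-\chi L(s))$,
\[
\frac{P(z)}{w(t)}=\|z\|_1-\chi t\sum_i\phi(z_i/t),\qquad \phi(s)=\int_0^{|s|}L(u)\,du .
\]
Put $\tilde\phi(s)=\int_0^{|s|}L(u)_+\,du$. Then $0\le\tilde\phi-\phi\le\int_0^1\ln(1/u)\,du=1$, and $\tilde\phi'$ is $1$-Lipschitz because $r\le1$. Therefore
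\[
|\phi(a+u)-\phi(a)-\tilde\phi'(a)u|\le1+u^2/2\qquad(a,u\in\R).
\]
The number $\chi\tilde\phi'(x_i/t)$ equals $\sgn(x_i)-v_i^t$ on $S_t$ and is zero elsewhere. So, up to an error of at most $\mathcal E$, the middle expression in the lemma equals
\[
\sum_{i\in S_t}\bigl(|x_i+h_i|-|x_i|-\sgn(x_i)h_i\bigr)+\sum_{i\notin S_t}\bigl(|x_i+h_i|-|x_i|-|h_i|\bigr).
\]
Each term of the first sum lies between $0$ and $2(|h_i|-t)_+\le h_i^2/(2t)$. Each term of the second lies in $[-2t,0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Throughout, $\gamma$ is sufficiently small in terms of $\sigma$ alone. Write $z=x+h$ and $\theta=\|h\|/\sqrt n$, so that $\sqrt n\|h\|=n\theta$.

(i) Since $G(0)=0\le G(x)$, it suffices by \eqref{eq:nest} to prove $G(z)>G(x)$.

Suppose first that $\theta<\gamma^{1/4}$. Apply Lemma~\ref{lem:expand} with $t=\sigma\theta/8$. We have $D_t(h)\ge\sigma n\theta$, $2nt=\sigma n\theta/4$, and
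\[
\mathcal E=\frac{n\theta(\sigma/8+4/\sigma)}{\ln(1/t)}\le\frac{\sigma n\theta}4.
\]
Thus $P(z)>P(x)$, and \eqref{eq:nest} gives the claim.

Now suppose that $\theta\ge\gamma^{1/4}$. Then $\|z\|_1\ge\sigma n\theta-\gamma n\ge\sigma n\theta/2>\|x\|_1$. Put $T=\gamma^{-1/4}\theta\ge1$. From $|z_i|\le2\max\{|x_i|,|h_i|\}$ and Lemma~\ref{lem:weights}(b),
\[
\|z\|_1L\Bigl(\frac{\tau(z)}{2T}\Bigr)=\sum_i|z_i|L\Bigl(\frac{|z_i|}{2T}\Bigr)
\le2\sum_i|x_i|L(|x_i|)_++\frac{2\|h\|^2}{T}\le4\gamma^{1/4}n\theta .
\]
Hence $\ln(\tau(z)/(2T))\le8\gamma^{1/4}/\sigma\le1$, and so
$N(z)\ge\sigma\gamma^{1/4}n/(4\e)>N(x)$.
This means that $\|z\|_p/\|z\|_1<\|x\|_p/\|x\|_1$. Consequently,
\[
G(z)>(1-q)\|z\|_1\ge(1-q)\|x\|_1=G(x).
\]

(ii) By \eqref{eq:nest} it suffices to treat $F$. The directional derivative of $\ln F$ at $x$ is $D_0(h)/\|x\|_1$, which settles the case $t=0$.

Let $t>0$ and $\bar t=\|x\|_1/n\le\gamma$. The hypothesis forces $\|v^t\|\ge\sigma\sqrt n$, so $|S_t|\ge\sigma^2n/2$ by Lemma~\ref{lem:weights}(c). Since $t|S_t|\le n\bar t$, we get $t\le2\bar t/\sigma^2\le2\gamma/\sigma^2$. Rescale $h$ so that $\theta=\sigma^3t/1000$. Then $\theta/\bar t\le\sigma/500$, and both $\|h\|^2/(2t)$ and $\mathcal E$ are at most $\sigma n\theta/4$. Lemma~\ref{lem:expand} gives $P(z)-P(x)\le-\sigma w(t)n\theta/2$. With $a=q/p$ and $1+y=\|z\|_p^p/\|x\|_p^p$, this reads
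\begin{equation}\label{eq:fail}
\frac{\|z\|_1}{\|x\|_1}\le1+ay-\frac{\sigma w(t)}2\cdot\frac\theta{\bar t}.
\end{equation}
The power mean inequality gives
\begin{equation}\label{eq:power}
\|h\|_s\le n^{1/s}\theta,\qquad\|x\|_s\ge n^{1/s}\bar t\qquad(1\le s\le2),
\end{equation}
so $|y|\le3\theta/\bar t\le1/2$. Also $1-a\le r+1-q\le3w(t)$. By Taylor's theorem,
\[
(1+y)^a\ge1+ay-2(1-a)y^2\ge1+ay-54\,w(t)(\theta/\bar t)^2 .
\]
Because $54\,\theta/\bar t<\sigma/2$, this exceeds the right side of \eqref{eq:fail}. Hence $F(z)<F(x)$.
\end{proof}

\section{Phase Transition Analysis}\label{sec:phase}

We now state the main result.

\begin{theorem}[Exact Phase Transition]\label{thm:main}
For every $\eta\in(0,1)$ there are $\gamma,\sigma,c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le m\le n$, $1<p\le2$ and $0<q\le1$. Let $x\in\R^n$ be $\gamma$-concentrated, and let $A$ be Gaussian. Then, with probability at least $1-\e^{-c_0n}$:
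\begin{enumerate}
\item[(i)] If $m/n\ge\delta^*(x)+\eta$, then every $h$ with $\|Ah\|\le\sigma\|h\|$ lies in $\cG_\sigma$. The signal $x$ is the unique global minimizer of both $F$ and $G$ on $\{z:Az=Ax\}$. More generally, if $\|Ax-b\|\le\varepsilon$, then every $z\neq0$ with $\|Az-b\|\le\varepsilon$ and $F(z)\le F(x)$ satisfies $\|z-x\|\le2\varepsilon/\sigma$.
\item[(ii)] If $m/n\le\delta^*(x)-\eta$, then $x$ minimizes neither $F$ nor $G$ on $\{z:Az=Ax\}$.
\end{enumerate}
\end{theorem}

The probabilistic input is the polarity calculation of \cite{Stojnic,CRPW,ALMT}, made uniform over scales. Write $\Psi_t=\Psi(|S_t|/n,\|v^t\|^2/n)$.

\begin{lemma}\label{lem:width}
Let $x$ be $\frac1{16}$-concentrated. If $\sigma$ is small enough and $n$ is large enough in terms of $\eta$, then:
\begin{enumerate}
\item[(a)] The closure $T$ of the set of unit vectors outside $\cG_\sigma$ satisfies $\sd(T)\le n(\delta^*(x)+\eta/2)$.
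\item[(b)] If $\Psi_t\ge|S_t|/n+\eta/2$, then the convex cone $K=\{h:D_t(h)+\sigma\sqrt n\|h\|\le0\}$ satisfies $\sd(K)\ge n(\Psi_t-\eta/4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add an index $t=\infty$ with $S_\infty=\emptyset$ and $v^\infty=0$, so that $D_\infty(h)=\|h\|_1$ and $\Psi_\infty=0$. Each $D_t$ is the support function of
\[
C_t=v^t+\{y:\ y_{S_t}=0,\ \|y\|_\infty\le1\}.
\]
Put $f_t(\lambda)=\dist(g,\lambda C_t)$. Then $\E f_t(\lambda)^2=n\psi_t(\lambda)$, where $\psi_t(\lambda)$ is the expression in \eqref{eq:Psi} whose infimum is $\Psi_t$. We claim that, for fixed $\Lambda$,
\begin{equation}\label{eq:Z}
Z=\sup_{t,\ \lambda\le\Lambda}\bigl|f_t(\lambda)-\sqrt{n\psi_t(\lambda)}\bigr|\qquad\text{satisfies}\qquad\E Z^2=O_\Lambda(\ln n).
\end{equation}
The set $S_t$ takes at most $n+1$ values. Given $S_t$, the vector $v^t$ is a positive multiple of a fixed vector, and $\|v^t\|\le\sqrt{2n}$ by Lemma~\ref{lem:weights}(c). Discretizing $\lambda\|v^t\|$ and $\lambda\sqrt n$ shows that the sets $\lambda C_t$ have a $1$-net of size $O_\Lambda(n^2)$ in the Hausdorff distance. Both terms in \eqref{eq:Z} are $1$-Lipschitz for this distance. Each $f_t(\lambda)$ is also $1$-Lipschitz in $g$, so its mean is within $1$ of $\sqrt{n\psi_t(\lambda)}$. Gaussian concentration and a union bound over the net prove \eqref{eq:Z}.

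(a) Fix $\Lambda$ with $\varphi(\Lambda)\le\eta/4$. For each $t$ choose $\lambda_t\le\Lambda$ with $\psi_t(\lambda_t)\le\delta^*(x)+\eta/4$. A unit vector $h\notin\cG_\sigma$ has $D_t(h)<\sigma\sqrt n$ for some $t$. Therefore
\[
\langle g,h\rangle\le f_t(\lambda_t)+\lambda_tD_t(h)\le\sqrt{n(\delta^*(x)+\eta/4)}+Z+\Lambda\sigma\sqrt n .
\]
Together with \eqref{eq:Z}, this gives (a).

(b) By uniform continuity of $\Psi$ and $\Psi(a,0)=a$, we have $\|v^t\|\ge c\sqrt n$ with $c=c(\eta)>0$. The polar of $K$ is the closed cone generated by the $\sigma\sqrt n$-neighborhood of $C_t$. Hence
\[
\dist(g,K^\circ)=\inf_{\lambda\ge0}\bigl(f_t(\lambda)-\lambda\sigma\sqrt n\bigr)_+ .
\]
Take $\sigma\le c/2$ and $\Lambda=6/c$. Suppose that $\|g\|\le2\sqrt n$, which has probability $1-o(1)$. For $\lambda>\Lambda$, the bracket is at least $\lambda c\sqrt n/2-\|g\|\ge\sqrt n$. For $\lambda\le\Lambda$, it is at least $\sqrt{n\Psi_t}-Z-\Lambda\sigma\sqrt n$. Now \eqref{eq:Z} gives (b).
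\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\sigma<\eta/8$ as in Lemma~\ref{lem:width}, and then $\gamma\le1/16$ as in Theorem~\ref{thm:criterion}.

(i) Lemma~\ref{lem:width}(a) gives $\sqrt m-\sqrt{\sd(T)}\ge\eta\sqrt n/4$. By (F1) with $u=\eta\sqrt n/10$, we have $\|Ah\|\ge\eta/8>\sigma$ on $T$ with the required probability. This is the first assertion. If $z\ne x$ and $G(z)\le G(x)$, then $z-x\notin\cG_\sigma$ by Theorem~\ref{thm:criterion}(i), so $\sigma\|z-x\|<\|A(z-x)\|$. With \eqref{eq:nest}, this proves the other assertions.

(ii) Suppose first that $m\le\|x\|_0-2$. Then some nonzero $h\in\ker A$ is supported on $S_0$ and orthogonal to $\sgn(x)$. If $h$ is small, then $\|x\pm h\|_1=\|x\|_1$. By strict convexity of $\|\cdot\|_p^p$, one of $x\pm h$ has larger $\ell_p$ norm than $x$, and we are done.

Otherwise, choose $t$ with $\Psi_t\ge m/n+3\eta/4$. Since $|S_t|\le m+1$, Lemma~\ref{lem:width}(b) applies and gives $\sd(K)\ge m+\eta n/2$. By (F2), with the required probability $\ker A$ contains a nonzero vector of $K$. Theorem~\ref{thm:criterion}(ii) completes the proof.
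\end{proof}

\begin{corollary}[Universality]
Let $A$ be as in (F3), for example a Bernoulli matrix, and keep the other hypotheses of Theorem~\ref{thm:main}. With probability tending to one, in case (i) we have $\ker A\subseteq\cG_\sigma$ and $x$ is the unique minimizer of $F$ and $G$, and in case (ii) it minimizes neither.
\end{corollary}

\begin{proof}
Replace (F1) and (F2) by (F3), with $\eta/2$ in place of $\eta$. The set $T$ contains all unit vectors with fewer than $\sigma^2n$ nonzeros, so $\sd(T)\ge\sigma^2n-1$. We also have $\sd(K)\ge\eta n/2$.
\end{proof}

Two simple facts restrict the useful range of $p$.

\begin{proposition}\label{prop:fixed}
\begin{enumerate}
\item[(a)] If $1<p\le2$, $x$ is $\gamma$-concentrated and $\rho=\|x\|_0/n$, then
\[
\Psi\bigl(\rho,(\rho-2\gamma^{p-1})_+\bigr)\le\delta^*(x)\le\Psi\bigl(\rho,\rho+4\sqrt\gamma\bigr).
\]
\item[(b)] Fix $p>2$, $q\in(0,1]$ and $\delta<1$. Let the $x_i$ be i.i.d., bounded and not almost surely zero. Almost surely, for all large $n$, there is no matrix $A$ with $m\le\delta n$ rows for which $x$ minimizes $F$ on $\{z:Az=Ax\}$.
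\end{enumerate}
\end{proposition}

\begin{proof}
(a) The upper bound follows from Lemma~\ref{lem:weights}(c). With $\tau=1$, Jensen's inequality gives
$\|v^0\|^2\ge\rho n-2\sum_i|x_i|^r\ge n(\rho-2\gamma^r)$.

(b) The orthogonal projector $\Pi$ onto $\ker A$ has a diagonal entry $\Pi_{ii}\ge1-\delta$. Let $h$ be $\sqrt n$ times its $i$th column. Then $\|h\|_1\le n$ and $h_i\ge(1-\delta)\sqrt n$. For one choice of sign, $F(x\pm h)=O(n^{1-q/2})$. By the law of large numbers, $F(x)$ has the larger order $n^{1-q/p}$.
\end{proof}

As $\gamma\to0$, the model with $p\le2$ is therefore never worse than BP. To do better in this limit, $p$ must tend to $1$.

\section{MM Algorithms and Exact Recovery}\label{sec:alg}

\subsection{MM with Continuation}

Lemma~\ref{lem:expand} suggests descending through the scales one at a time. At level $t$ we cap the weight $w$ at $w(t)$ and take one MM step for the resulting penalty. Reweighting and a decreasing smoothing parameter are standard devices \cite{CWB,ChartrandYin}. We show that here they succeed all the way down to $\delta^*(x)$. The algorithm uses a guess $\tilde\tau$ of $\tau(x)$, which the theorem removes.

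\begin{algorithm}[H]
\caption{MM with continuation}\label{alg:cont}
\begin{algorithmic}[1]
\STATE Given $\gamma$ and $\tilde\tau$, let $z^0$ be a BP solution.
\FOR{$j=0,1,2,\dots$}
\STATE Put $t_j=2^{-j}\gamma\tilde\tau$ and $\xi^j_i=\sgn(z^j_i)\,q\,(|z_i^j|^r-t_j^r)_+\big/(\tilde\tau^r-qt_j^r)$.
\STATE Let $z^{j+1}$ minimize $\|z\|_1-\langle\xi^j,z\rangle$ subject to $Az=b$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Theta=\|x\|_\infty/\min_{x_i\ne0}|x_i|$ be the dynamic range of $x$.

\begin{theorem}\label{thm:cont}
Let $\sigma\in(0,1)$, and let $\gamma$ be small enough in terms of $\sigma$. Suppose that $x$ is $\gamma$-concentrated, $\ker A\subseteq\cG_\sigma$ and $b=Ax$. If $\tau\le\tilde\tau\le(1+\sigma/24)\tau$, then Algorithm~\ref{alg:cont} has $z^j=x$ for all $j\ge1+\log_2\Theta$.

If $\tau$ is unknown, run the algorithm for each $\tilde\tau$ in a geometric grid of ratio $1+\sigma/24$ covering $[\|z^0\|_1/n,\,2\|z^0\|_1]$, and discard any run that meets an unbounded subproblem. For $j\ge1+\log_2\Theta$, the $j$th iterate with the smallest value of $F$ is $x$. Thus $O(\sigma^{-1}\log n\cdot\log2\Theta)$ linear programs suffice.
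\end{theorem}

\begin{proof}
Normalize $\tau=1$. We show by induction that $\|z^j-x\|\le8t_j\sqrt n/\sigma$. For $j=0$ this follows from
\begin{equation}\label{eq:bp}
\sigma\sqrt n\|z^0-x\|\le\|z^0-x\|_1\le2\|x\|_1\le2\gamma n.
\end{equation}
Let $t=t_j$, and define $H(z)_i=\sgn(z_i)\,q(|z_i|^r-t^r)_+/w(t)$. By Lemma~\ref{lem:weights}, $H$ is Lipschitz with constant $1/(t\ln(1/t))$, and $H(x)=\sgn(x)_{S_t}-v^t$ has norm at most $3\sqrt n$. Since $0\le\tilde\tau^r-1\le r\sigma/24\le w(t)\sigma/12$, we have $\xi^j=\nu H(z^j)$ with $1-\sigma/12\le\nu\le1$. Hence
\[
\|\xi^j-H(x)\|\le\frac{8\sqrt n}{\sigma\ln(1/t)}+\frac\sigma4\sqrt n\le\frac\sigma2\sqrt n .
\]
For $h\in\ker A$ it follows that
\[
\|x+h\|_1-\|x\|_1-\langle\xi^j,h\rangle\ge D_t(h)-2\|x_{S_t^c}\|_1-\frac\sigma2\sqrt n\|h\|
\ge\frac\sigma2\sqrt n\|h\|-2\|x_{S_t^c}\|_1 .
\]
So the subproblem has a solution, and every solution satisfies
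\[
\|z^{j+1}-x\|\le\frac{4\|x_{S_t^c}\|_1}{\sigma\sqrt n}\le\frac{8t_{j+1}\sqrt n}\sigma .
\]
If $j\ge\log_2\Theta$, then $t_j$ is below the smallest nonzero amplitude, because $\tau\le\|x\|_\infty$. Then $x_{S_t^c}=0$ and $z^{j+1}=x$.

It remains to locate $\tau$. Clearly $\tau\ge\|x\|_1/n\ge\|z^0\|_1/n$. The power mean inequality gives $\tau\le\|x\|^2/\|x\|_1$, so $\|x\|_1\le\sqrt{\gamma n}\,\|x\|$. By \eqref{eq:bp}, $\|z^0-x\|\le\|x\|/2$, and therefore $\tau\le\|x\|\le2\|z^0\|_1$. One run thus reaches $x$, which is the unique minimizer of $F$ by Theorem~\ref{thm:criterion}(i).
\end{proof}

\subsection{The Proximal MM Algorithm}

We turn to the algorithm of \cite{ZHW}, started from BP as in the experiments there. On a closed convex set $\Omega$, it takes $z^0\in\arg\min_\Omega\|z\|_1$ and
\begin{equation}\label{eq:mm}
z^{j+1}\in\arg\min_{y\in\Omega}\Bigl\{J_{z^j}(y)+\frac{\beta\|z^j\|_1}2\|y-z^j\|^2\Bigr\},
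\end{equation}
where
\[
J_z(y)=\|y\|_1-\langle\xi(z),y\rangle,\qquad\xi(z)_i=q\,\frac{\|z\|_1}{\|z\|_p^p}\sgn(z_i)|z_i|^r .
\]
We allow every $\beta\ge0$. For $\beta=0$ and $\Omega=\{z:Az=b\}$, each step is a linear program.

\begin{theorem}[Finite Termination at the Signal]\label{thm:mm}
Let $\sigma\in(0,1)$, and let $\gamma$ be small enough in terms of $\sigma$. Let $x\in\Omega$ be $\gamma$-graded, and assume that
\begin{equation}\label{eq:corner}
\max\{1-q,\ (p-1)/\gamma\}\ge\gamma^{1/4}.
\end{equation}
Let $0\le\varepsilon'\le2^{-1/\gamma}\|x\|_1/\sqrt n$, and suppose that $z-x\in\cG_\sigma$ whenever $z\in\Omega$ and $\|z-x\|>\varepsilon'$. Then, for every $\beta\ge0$, the iteration \eqref{eq:mm} is well defined and $\|z^j-x\|\le\varepsilon'$ for all large $j$. If $\beta=0$, this holds for all $j>1/\gamma$.
\end{theorem}

In the setting of Theorem~\ref{thm:main}(i), the condition on $\Omega=\{z:\|Az-b\|\le\varepsilon\}$ holds with $\varepsilon'=2\varepsilon/\sigma$. Recovery is therefore exact without noise and stable under sufficiently small noise.

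The proof resolves the entries in decreasing order of size. This principle is familiar from greedy recovery of signals with decaying amplitudes \cite{FRG}. Normalize $\tau=1$ and put
\[
\bar t=\|x\|_1/n\le\e^3\gamma,\qquad c_1=\sigma^2/32,\qquad t_*=2^{-c_1/\gamma}\,\bar t\le\gamma\bar t,\qquad a=\tfrac14\sigma c_1\gamma^{1/4}\sqrt n .
\]
Rescaling changes $\beta$ by a positive factor, which is harmless. Condition \eqref{eq:corner} gives
\begin{equation}\label{eq:wlow}
w(\theta)\ge\max\{1-q,\ 1-2^{-c_1r/\gamma}\}\ge\tfrac12c_1\gamma^{1/4}\qquad(0\le\theta\le t_*).
\end{equation}

\begin{lemma}\label{lem:sharp}
Under the hypotheses of Theorem~\ref{thm:mm}, let $\theta=\|z-x\|/\sqrt n\le t_*$. Let $S'$ consist of $S_\theta$ and the indices of the next $\lceil\gamma n\rceil$ largest amplitudes, or of all indices if fewer remain. Put $\theta'=\|x_{(S')^c}\|_\infty\le\theta$. Then
\[
J_z(x+h)-J_z(x)\ge a\bigl(\|h\|-\tfrac12\sqrt n\,\theta'\bigr)\qquad\text{for all }h\in\cG_\sigma.
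\]
\end{lemma}

\begin{proof}
If $\theta=0$, the left side is at least $D_0(h)$ and the claim follows. Let $\theta>0$, $e=z-x$, $S=S_\theta$ and $\tilde\xi_i=q\sgn(z_i)|z_i|^r$. Define $\xi^0_i=q\sgn(x_i)|x_i|^r$ on $S$. Off $S$, let $\xi^0_i$ be the projection of $\tilde\xi_i$ onto $[-q\theta^r,q\theta^r]$. Then
\[
\langle\sgn(x)_S,h\rangle+\|h_{S^c}\|_1-\langle\xi^0,h\rangle\ge w(\theta)D_\theta(h).
\]
Off $S$ we use $|x_i+h_i|-|x_i|\ge|h_i|-2\min\{|h_i|,|x_i|\}$. Since $\gamma n\ge1$, we have $|S'\setminus S|\le2\gamma n$. Lemma~\ref{lem:graded} gives $\|x_{(S')^c}\|_1\le2\gamma n\theta'$. Therefore
\begin{equation}\label{eq:J}
J_z(x+h)-J_z(x)\ge w(\theta)D_\theta(h)-\bigl(\|\xi(z)-\xi^0\|+2\sqrt{2\gamma n}\bigr)\|h\|-4\gamma n\theta' .
\end{equation}

We estimate $\|\xi(z)-\xi^0\|$, with absolute implied constants. By \eqref{eq:power} and $\theta\le\gamma\bar t$, we have $\xi(z)=(1+O(\gamma))\tilde\xi$. Since $2r\le p$, we also have $\|\tilde\xi\|^2\le n+\|z\|_p^p\le2n$.

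On $[\theta,\infty)$, the function $s\mapsto qs^r$ has Lipschitz constant $M=qr\theta^{r-1}$, and $M\theta\le w(\theta)/\ln(1/\theta)$. Let
\[
B=\{i\in S:|e_i|>|x_i|-\theta\}.
\]
For $i\notin B$ we have $|\tilde\xi_i-\xi_i^0|\le M|e_i|$. For $i\in B$ we have $|x_i|\le\theta+|e_i|$ and $|z_i|\le\theta+2|e_i|$, so $|\tilde\xi_i-\xi^0_i|\le2+3M|e_i|$. Each $i\in B$ satisfies either $|e_i|>\gamma^{-1/2}\theta$ or $\theta<|x_i|\le(1+\gamma^{-1/2})\theta$. By Chebyshev's inequality and Lemma~\ref{lem:graded}, $|B|=O(n\gamma\ln(1/\gamma))$. Altogether,
\[
\|\xi(z)-\xi^0\|+2\sqrt{2\gamma n}\le\sqrt n\Bigl(\frac{3w(\theta)}{\ln(1/\theta)}+O(\gamma^{1/3})\Bigr)\le\frac\sigma2w(\theta)\sqrt n,
\]
where the last step uses \eqref{eq:wlow}. Insert this in \eqref{eq:J}, and note that $\frac\sigma2w(\theta)\sqrt n\ge a$ and $4\gamma n\le\frac12a\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
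Put $d_j=\|z^j-x\|$, and note that $\varepsilon'\le t_*\sqrt n$. At most $\gamma n$ amplitudes exceed $\bar t/\gamma$. By Lemma~\ref{lem:graded}, the set $S=S_{t_*}$ therefore satisfies
\[
|S|\le\gamma n\bigl(2+\log_2(1/\gamma)\bigr)+c_1n\le\sigma^2n/16.
\]
Let $e=z^0-x$. If $d_0>\varepsilon'$, then $\|z^0\|_1\le\|x\|_1$ gives
\[
\sigma\sqrt n\,d_0\le\|e\|_1\le2\|e_S\|_1+2\|x_{S^c}\|_1\le\tfrac12\sigma\sqrt n\,d_0+4\gamma nt_* .
\]
In either case $d_0\le t_*\sqrt n$.

Suppose that $d_j\le t_*\sqrt n$, and let $\theta_j$ and $\theta'_j$ be the numbers of Lemma~\ref{lem:sharp} for $z^j$. Put $\mu_j=\beta\|z^j\|_1\le2\beta\|x\|_1$. By the lemma, the objective $Q_j$ in \eqref{eq:mm} is coercive on $\Omega$, so $z^{j+1}$ exists. Since $Q_j$ is $\mu_j$-strongly convex, $Q_j(x)\ge Q_j(z^{j+1})+\frac12\mu_jd_{j+1}^2$. If $d_{j+1}>\varepsilon'$, the lemma yields
\begin{equation}\label{eq:rec}
a\,d_{j+1}+\tfrac12\mu_jd_{j+1}^2\le\tfrac12a\sqrt n\,\theta_j'+\tfrac12\mu_jd_j^2\le\tfrac12a\,d_j+\tfrac12\mu_jd_j^2 .
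\end{equation}
Thus $d_{j+1}\le\max\{d_j,\varepsilon'\}$. By induction the iteration is well defined, and once $d_j\le\varepsilon'$ this remains true.

Let $\beta=0$ and $d_{j+1}>\varepsilon'$. Then \eqref{eq:rec} gives $0<\theta_{j+1}\le\theta_j'/2$, so $|S_{\theta_{j+1}}|\ge|S_{\theta_j}|+\gamma n$. This can happen at most $1/\gamma$ times.

Let $\beta>0$, and suppose that $d_j>\varepsilon'$ for all $j$. Then $d_j$ is nonincreasing, and its limit is $0$ by \eqref{eq:rec}. For large $j$ we have $\theta_j'=0$ and $\mu_jd_j<a$. Lemma~\ref{lem:sharp} then gives
\[
Q_j(z^{j+1})-Q_j(x)\ge(a-\mu_jd_j)\,d_{j+1}>0,
\]
which contradicts the minimality of $z^{j+1}$.
\end{proof}

\section{Explicit Thresholds}\label{sec:explicit}

We apply the theorems to the random signal
\begin{equation}\label{eq:model}
x_i=\zeta_iR^{-U_i}.
\end{equation}
Here the $\zeta_i$ and $U_i$ are independent copies of two independent variables $\zeta$ and $U$. We assume that $\PP(\zeta\ne0)=\rho\in(0,1)$, that $\E\zeta^2<\infty$, and that $U$ has a positive density on $[0,1]$ bounded by $K_0$. In this section $A$ is Gaussian, $b=Ax$ and $m/n\to\delta\in(0,1)$. ``With high probability'' refers to $n\to\infty$ with $R$, $p$ and $q$ fixed.

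\begin{theorem}\label{thm:explicit}
Fix $c>0$ and $q\in(0,1]$. Put $p=1+c/\ln R$, $W(u)=1-q\e^{-cu}$ and
\[
\Delta=\sup_{0<s\le1}\Psi\Bigl(\rho\,\PP(U<s),\ \rho\,\frac{\E[W(U)^2;\,U<s]}{W(s)^2}\Bigr).
\]
For each $\delta\ne\Delta$ and all sufficiently large $R$, the following holds with high probability. If $\delta>\Delta$, then $x$ is the unique minimizer of \eqref{prob:F}, and \eqref{eq:mm} reaches $x$ in finitely many steps for every $\beta\ge0$. For $\beta=0$ it takes at most $1+\ln R$ steps. If $\delta<\Delta$, then $x$ is not a minimizer of \eqref{prob:F}.
\end{theorem}

\begin{proof}
We have $\PP(t<|x_1|\le2t)\le K_0\ln2/\ln R$. By the Glivenko--Cantelli theorem, almost surely $x$ is $\gamma$-graded for large $n$, with $\gamma=K_0/\ln R$. Condition \eqref{eq:corner} holds for large $R$, since $(p-1)/\gamma=c/K_0$. By Lemma~\ref{lem:graded} and Theorems~\ref{thm:main} and~\ref{thm:mm}, it suffices to show that $\delta^*(x)\to\Delta$ as $n\to\infty$ and then $R\to\infty$.

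For fixed $R$, we have $\tau^r\to\tau_R^r:=\E|x_1|^p/\E|x_1|$ almost surely. Write $w_R(t)=1-q(t/\tau_R)^r$. The monotone functions $|S_t|/n$ and $n^{-1}\sum_{i\in S_t}w(|x_i|)^2$ converge uniformly in $t$ to $\PP(|x_1|>t)$ and $\E[w_R(|x_1|)^2;|x_1|>t]$, by the Glivenko--Cantelli argument. As $R\to\infty$,
\[
\tau_R^r=\frac{\E|\zeta|^p}{\E|\zeta|}\cdot\frac{\E[R^{-U}\e^{-cU}]}{\E R^{-U}}\longrightarrow1 ,
\]
so $\ln\tau_R=o(\ln R)$. Hence $w_R(|x_1|)\to W(U)$ in $L^2$ on $\{\zeta\ne0\}$, and $w_R(R^{-s})\to W(s)$ uniformly in $s\in[0,\infty]$. Because $U$ has a bounded density, the events $\{|x_1|>R^{-s}\}$ and $\{\zeta\ne0,\,U<s\}$ differ by a set of probability $o(1)$, uniformly in $s$.

Fix $s_0\in(0,1)$. For large $R$ the levels $t=R^{-s}$ with $s\ge s_0$ lie below $\tau/2$. At these levels, the two arguments of $\Psi_t$ converge uniformly to those in the definition of $\Delta$. Values $s>1$ contribute no more than $s=1$, since $W$ is increasing. For $t>R^{-s_0}$, both arguments of $\Psi_t$ are at most $K_0s_0+o(1)$, by Lemma~\ref{lem:weights}(c). The same bound holds for the terms of $\Delta$ with $s<s_0$. Letting $s_0\to0$ completes the proof.
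\end{proof}

\subsection{Log-Uniform Amplitudes}

Let $|\zeta|\in\{0,1\}$, and let $U$ be uniform. Up to scaling, this is the amplitude law of the high dynamic range experiments in \cite{WYRL,ZHW}. We say that the \emph{limiting threshold} is $\Delta$ if, for each $\delta\ne\Delta$ and all large $R$, with high probability $x$ is the unique minimizer of \eqref{prob:F} when $\delta>\Delta$ and is not a minimizer when $\delta<\Delta$.

\begin{corollary}[Optimal Parameters]\label{cor:log}
For log-uniform amplitudes:
\begin{enumerate}
\item[(i)] For fixed $p\in(1,2]$ and $q\in(0,1]$, the limiting threshold is the BP threshold $\Psi(\rho,\rho)$.
\item[(ii)] For $p=1+c/\ln R$, it is $\Psi(\rho,\kappa\rho)<\Psi(\rho,\rho)$, where
\[
\kappa=\kappa(c,q)=\int_0^1\Bigl(\frac{1-q\e^{-cu}}{1-q\e^{-c}}\Bigr)^2du .
\]
Above this threshold, \eqref{eq:mm} recovers $x$ in the sense of Theorem~\ref{thm:explicit}. The constant $\kappa$ is strictly decreasing in $q$, and $\kappa(c,1)\to1/3$ as $c\to0$.
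\item[(iii)] If $\delta<\Psi(\rho,\rho/3)$, there is $R_0$ such that, for all $R\ge R_0$, all $p>1$ and all $q\in(0,1]$, with high probability $x$ is not a minimizer of \eqref{prob:F}.
\end{enumerate}
\end{corollary}

\begin{proof}
Almost surely, for large $n$, the signal is $\gamma$-graded with $\gamma=1/\ln R$. Part (i) follows from Lemma~\ref{lem:graded}, Proposition~\ref{prop:fixed}(a) and Theorem~\ref{thm:main}.

(ii) The function $W$ is increasing and concave, and it is positive on $(0,\infty)$. It is therefore log-concave, so $W(s-u)/W(s)$ is nondecreasing in $s$. Thus $\int_0^s(W(s-u)/W(s))^2du$ increases with $s$, and the supremum defining $\Delta$ is attained at $s=1$. Clearly $\kappa<1$. The infimum defining $\Psi(\rho,\rho)$ is attained at some $\lambda>0$, so $\Psi(\rho,\kappa\rho)<\Psi(\rho,\rho)$. Finally, for $u<1$ the ratio $W(u)/W(1)$ is strictly decreasing in $q$, and for $q=1$ it tends to $u$ as $c\to0$.

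(iii) Proposition~\ref{prop:fixed}(b) covers $p>2$, so let $p\le2$. We have $\|x\|_1/n\to\rho(1-1/R)/\ln R$. Lemma~\ref{lem:graded} then gives $\tau\ge\rho/30$ for large $R$ and $n$. Put $u_0=\ln(30/\rho)/\ln R$. The function $u\mapsto w(R^{-u})$ is concave and is nonnegative at $u_0$. Hence
\[
\frac{w(R^{-u})}{w(1/R)}\ge u-u_0\qquad(u_0\le u\le1).
\]
At $t=1/R$ this gives $|S_t|/n\to\rho$ and $\|v^t\|^2/n\ge\rho(1-u_0)^3/3-o(1)$. Since $u_0$ does not depend on $(p,q)$ and tends to zero as $R\to\infty$, Theorem~\ref{thm:main}(ii) applies.
\end{proof}

At $\rho=0.1$, BP needs $m/n\approx0.329$, whereas $\Psi(\rho,\rho/3)\approx0.216$. Since $\ln\varphi(\lambda)\sim-\lambda^2/2$, we have $\Psi(\rho,\kappa\rho)\sim2\kappa\rho\ln(1/\rho)$ as $\rho\to0$. The largest possible saving therefore tends to a factor of three. It is approached at $q=1$ as $p\to1$, where $\ln N(z)$ becomes the Shannon entropy of $|z|/\|z\|_1$, a regularizer studied in \cite{HuangTran}.

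The RIP condition of \cite{ZHW} improves as $q$ decreases, while the exact threshold in (ii) improves as $q$ increases. The threshold also differs from the one suggested by stationarity. The term $t=0$ of \eqref{eq:threshold} has limit $\Psi(\rho,\rho\int_0^1W^2)$. For $q=1$ and $c\to0$ this tends to $\rho$, while the global threshold stays above $\Psi(\rho,\rho/3)$.

\subsection{Rescaled Columns}

If the sensing matrix can be designed, the factors $R^{-U_i}$ can be placed in its columns. Xu and Cho \cite{XuCho} used random column scaling to extend the gain of two-step reweighting to more amplitude laws. For the fractional model, scaling brings the sampling ratio arbitrarily close to $\rho$.

\begin{corollary}\label{cor:limit}
Let $\zeta$ be as in \eqref{eq:model}, and let $\rho<\delta<1$. There are a law of $U$ and a constant $R$ with the following property. Let $b$ be the measurements of $(\zeta_1,\dots,\zeta_n)$ by the matrix $A\operatorname{diag}(R^{-U_i})$. Apply \eqref{eq:mm} to $Az=b$ with $q=1$, $p=1+1/\ln R$ and $\beta=0$. With high probability, $\zeta_i=R^{U_i}z_i^j$ for all $i$ and all $j>\ln R$.
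\end{corollary}

\begin{proof}
Give $U$ the density $1/(H_a(u+a))$ on $[0,1]$, where $a>0$ and $H_a=\ln(1+1/a)$. Here $u/2\le W(u)\le u$ on $[0,1]$, so
\[
\frac{\E[W(U)^2;U<s]}{W(s)^2}\le\frac4{H_as^2}\int_0^su\,du=\frac2{H_a}.
\]
Thus $\Delta\le\Psi(\rho,2\rho/H_a)$, which is below $\delta$ for small $a$. Apply Theorem~\ref{thm:explicit}.
\end{proof}

When the nonzero amplitudes have a density, $\rho$ is the information-theoretic limit \cite{WuVerdu}. Donoho, Javanmard and Montanari \cite{DJM} attained this limit with spatial coupling and Bayes-optimal message passing. Corollary~\ref{cor:limit} shows that a norm ratio and its MM algorithm also reach it. The law of $\zeta$ enters only through $\rho$ and a lower bound on $R$.

\section{Conclusion}\label{sec:conclusion}

For $1<p\le2$ and signals of small effective sparsity, global optimality in the $\ell_1/\ell_p^q$ model reduces to one convex null space condition at each amplitude scale. This yields the exact Gaussian phase transition, and linear programming recovers the signal above it. For log-uniform amplitudes of large range $R$, the benefit over BP disappears for fixed $p$ and returns when $p-1$ is of order $1/\ln R$. The infimum of the limiting thresholds is $\Psi(\rho,\rho/3)$.

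Two questions are left open. We have not determined the threshold when $N(x)$ is comparable to $n$, as it is for Gaussian amplitudes at fixed $\rho$. Our lower bounds also concern global minimization, so they do not exclude that an algorithm started from BP finds $x$ somewhat below $\delta^*(x)$.

\end{document}
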